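\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Changepoint Consistency for the Group-Fused Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Group-Fused Graphical Lasso (GFGL) fits a piecewise constant sequence of
sparse precision matrices to a multivariate time-series. Gibberd and Roy
bounded the error of its changepoints, in fixed and in growing dimension,
through a case analysis of the relative positions of true and estimated
changepoints. We give a short self-contained proof, in which one identity is
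applied to three kinds of interval. The numerical constants in the hypotheses
are unchanged. For $K$ changepoints, the factor $K(K^{2}2^{K+1}+4)$ in the
failure probability is reduced to $8K$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

When a system is observed over a long period, the dependencies among its
components may change abruptly. A basic model for this takes independent
vectors $X_1,\ldots,X_T\in\mathbb{R}^p$ with
\begin{equation}\label{eq:model}
X_t\sim\mathcal{N}(0,\Sigma^{(k)})\;,\qquad \tau_{k-1}\le t<\tau_k\;,
\qquad k=1,\ldots,K+1\;,
\end{equation}
where $K\ge1$ and $1=\tau_0<\tau_1<\cdots<\tau_{K+1}=T+1$. The zeros of
$(\Sigma^{(k)})^{-1}$ describe the graphical model in block $k$. The GFGL
estimator of \citet{GN17} fits these matrices and the changepoints $\tau_k$ by
a single convex program. The main result of \citet{GR17}, stated in two regimes
as their Theorems 3.1 and 3.2, is that a fit with the right number of
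changepoints puts each of them close to the truth. Our aim is a simple proof of
this result.

\subsection{Literature Review}

The proof in \citet{GR17} adapts the method of \citet{HL10}, which \citet{KX12}
had carried over to neighbourhood selection. It starts from partial sums of the
optimality conditions. The failure event is divided into a good case, where all
estimates are roughly in place, and three bad cases. These are divided further,
and two combinatorial lemmas follow a misplaced estimate along the sequence of
changepoints. More recently, analogous theorems have been obtained for the
D-trace loss \citep{LPPT24} and for least-squares covariance estimation
\citep{LP26}. They concern other estimators, and assume penalties that are
asymptotically negligible relative to the jumps.

For the scalar fused lasso there are more direct routes. \citet{LSRT16} use the
fact that an accurate fit cannot stay constant across a true jump, and
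\citet{Z19} derives such a screening property from pointwise error bounds.
\citet{RW14} exploit the fact that, at an estimated changepoint, the dual
variable has the sign of the estimated jump.

We borrow from both lines of work. Our first step is a screening argument. Our
second step, which bounds a fitted block using a long interval, has a
counterpart in the good case of \citet{HL10} and \citet{GR17}. Our third step
uses a matrix form of the sign property. It also projects the noise on the
direction of the change, an idea familiar from \citet{WS18}.

\subsection{Paper Contribution}

Averaging the optimality conditions over an interval gives an identity for the
error of the fitted covariance. We use it three times.
\begin{enumerate}
\item On the two sides of a true changepoint, it shows that the fit jumps
nearby. This accounts for all $K$ estimated changepoints.
\item On the middle of a true block, it then shows that the fitted covariance
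is accurate.
\item On the gap between a true changepoint and its estimate, it shows that the
gap is short.
\end{enumerate}
The count in the first step removes all the bad cases and both combinatorial
lemmas. The sampling error is handled by one scalar Chernoff bound, so no
random matrix theory is needed. The only results we quote are the
subdifferential sum rule and Ville's maximal inequality.

The argument also settles two points in the original proof. That proof requires
$\beta_3>10$ in its middle bad case, although the theorems assume only
$\beta_3>3$ (see Assumption~\ref{ass:reg}). It also applies a fixed-sample tail
bound to an interval with a data-dependent endpoint. We obtain the stated
constant $3$, and our tail bound is uniform in the endpoint. The separate
graph-recovery results of \citet[Section 3.2]{GR17} take changepoint
consistency as a hypothesis and are not treated here.

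\subsection{Notation}

A subscript $t$ indexes time and a superscript $(k)$ indexes blocks. For
integers $a<b$, let $[a,b)=\{a,\ldots,b-1\}$. For matrices,
$\ip{A}{B}=\mathrm{tr}(A^\top B)$, $\|A\|_F=\ip{A}{A}^{1/2}$ and
$\|A\|_1=\sum_{i,j}|A_{ij}|$. The sampling error and its average over an
interval $I$ are
\[
\Psi_t=X_tX_t^\top-\E[X_tX_t^\top]\;,\qquad
W_I=\frac{1}{|I|}\sum_{t\in I}\Psi_t\;.
\]
The $k$th jump is $\Delta_k=\Sigma^{(k+1)}-\Sigma^{(k)}$, and its direction is
$V_k=\Delta_k/\|\Delta_k\|_F$.

\section{Estimator Formulation}

\subsection{The Group-Fused Graphical Lasso}

\begin{definition}[GFGL estimator]
For $\lambda_1,\lambda_2>0$, a GFGL estimate $\{\hat\Theta_t\}_{t=1}^T$ is any
minimiser, over symmetric positive definite $U_1,\ldots,U_T$, of
\[
\sum_{t=1}^T\Big\{-\log\det U_t+X_t^\top U_tX_t
+\lambda_1\sum_{i\ne j}|U_{t;ij}|\Big\}
+\lambda_2\sum_{t=2}^T\|U_t-U_{t-1}\|_F\;.
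\]
\end{definition}

Allowing singular $U_t\succeq0$ changes nothing, as their cost is infinite. The
estimated changepoints $\hat\tau_1<\cdots<\hat\tau_{\hat K}$ are the times at
which $\hat\Theta_t\ne\hat\Theta_{t-1}$. Put $\hat\tau_0=1$ and
$\hat\tau_{\hat K+1}=T+1$. We write $\hat\Theta^{(l)}$ for the value of the fit
on the estimated block $[\hat\tau_{l-1},\hat\tau_l)$, and $\hat\Sigma^{(l)}$
for its inverse.

\subsection{Optimality conditions}

\begin{proposition}\label{prop:kkt}
For every GFGL estimate there are matrices $Z_1,\ldots,Z_{T+1}$ with
$\|Z_t\|_F\le1$ and
\begin{equation}\label{eq:dual}
Z_{\hat\tau_l}=\frac{\hat\Theta^{(l+1)}-\hat\Theta^{(l)}}
{\|\hat\Theta^{(l+1)}-\hat\Theta^{(l)}\|_F}\;,\qquad l=1,\ldots,\hat K\;,
\end{equation}
such that, whenever $I=[a,b)$ lies in true block $k$ and in estimated block $l$,
\begin{equation}\label{eq:identity}
\hat\Sigma^{(l)}-\Sigma^{(k)}=W_I+\lambda_1R_I+\frac{\lambda_2}{|I|}(Z_a-Z_b)
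\end{equation}
for some $R_I$ with $\|R_I\|_F\le\sqrt{p(p-1)}$.
\end{proposition}

The proof is in Appendix~\ref{app:kkt}.

\section{Theoretical Properties of the GFGL Estimator}

\subsection{Consistent Changepoint Estimation}

We work in the setting of \citet{GR17}. The shortest block has length
$d_{\min}=\min_k(\tau_k-\tau_{k-1})>\gamma_{\min}T$, for a constant
$\gamma_{\min}>0$. The target accuracy is $T\delta_T$, where
$\delta_T\downarrow0$ and $T\delta_T\to\infty$. As in their proof, $T$ is taken
large enough that $T\delta_T\le d_{\min}$.

The high-dimensional theorem allows \emph{sub-Gaussian sampling}. This means
that the $X_t$ are independent and centred, have the covariances in
\eqref{eq:model}, and satisfy
$\E\exp(uX_{t;i})\le\exp(\sigma^2\Sigma^{(k)}_{ii}u^2/2)$ for all real $u$, all
$i$, and all $t$ in block $k$. Let
$c_\sigma=(1+4\sigma^2)\max_{i,k}\Sigma^{(k)}_{ii}$. For Gaussian sampling we
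take $\sigma=1$.

\begin{assumption}[Bounded eigenvalues]\label{ass:eig}
The eigenvalues of every $\Sigma^{(k)}$ are at most $\phi_{\max}<\infty$.
\end{assumption}

\begin{assumption}[Jump size]\label{ass:jump}
$\|\Delta_k\|_F\ge\eta_{\min}>0$ for $k=1,\ldots,K$.
\end{assumption}

\begin{assumption}[Appropriate regularisation]\label{ass:reg}
The estimate has $\hat K=K$ changepoints, and
\[
\beta_1:=\frac{\eta_{\min}\gamma_{\min}T}{\lambda_2}>32\;,\quad
\beta_2:=\frac{\eta_{\min}}{\lambda_1\sqrt{p(p-1)}}>8\;,\quad
\beta_3:=\frac{\eta_{\min}T\delta_T}{\lambda_2}>3\;.
\]
\end{assumption}

Whether $\hat K=K$ depends on the data, so we say precisely what is proved. In
each result below we exhibit an event that has at least the stated probability
and does not depend on $\lambda_1,\lambda_2$. On this event, \emph{every}
estimate satisfying Assumption~\ref{ass:reg} has the stated accuracy. The
regularisers may therefore be chosen from the data. If
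Assumption~\ref{ass:reg} holds only for some samples, the results bound the
probability that it holds while the error exceeds $T\delta_T$.

\begin{theorem}[Changepoint consistency, standard dimensions]\label{thm:sd}
Let $p>2$ be fixed, let the sampling be Gaussian, and let Assumptions
\ref{ass:eig}--\ref{ass:reg} hold. For all large $T$ with $p\le T\delta_T$ and
\[
\eta_{\min}>20\phi_{\max}e^{-1/2}p^{1/2}\sqrt{\log(T\delta_T)/(T\delta_T)}\;,
\]
we have
\[
P\Big(\max_{k\le K}|\hat\tau_k-\tau_k|\le T\delta_T\Big)
\ge1-8K(T\delta_T)^{-p/2}\;.
\]
Here $T$ is large enough as soon as $\delta_T\le\gamma_{\min}/(40p)^2$.
\end{theorem}

\begin{theorem}[Changepoint consistency, high dimensions]\label{thm:hd}
Let the sampling be sub-Gaussian, let Assumptions \ref{ass:jump} and
\ref{ass:reg} hold, and let $\beta>2$. If
\[
\eta_{\min}>5c_\sigma2^5p\sqrt{\log(p^{\beta/2})/(T\delta_T)}\;,
\]
then
\[
P\Big(\max_{k\le K}|\hat\tau_k-\tau_k|\le T\delta_T\Big)\ge1-8Kp^{2-\beta}\;.
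\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. They imply Theorems 3.1
and 3.2 of \citet{GR17}, whose failure probabilities are
$2C_K(T\delta_T)^{-p/2}$ and $C_Kp^{2-\beta}$ with
$C_K=K(K^22^{K+1}+4)\ge8K$. The upper bounds on the jumps assumed there are not
needed.

\section{Discussion}

\subsection{A note on the regularisation constants}

It is tempting always to bound the last term of \eqref{eq:identity} by
$2\lambda_2/|I|$. On an interval of length $T\delta_T$ this can be close to
$2\eta_{\min}/3$, which leaves too little room for the other terms. However,
one end of the gap between $\tau_k$ and $\hat\tau_k$ is an estimated
changepoint, where $Z$ is given by \eqref{eq:dual}. A jump in a precision
matrix always makes an obtuse angle with the corresponding jump in covariance.
Hence $Z_{\hat\tau_k}$ cannot be well aligned with $V_k$. This replaces the
factor $2$ by $3/2$, and then $\beta_3>3$ suffices.

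\subsection{Consistency with increasing dimensionality}

Like the original, Theorem~\ref{thm:sd} concerns fixed $p$ and large $T$. The
original leaves the threshold for $T$ unspecified, and ours depends on $p$.
This dependence disappears when $\beta_3\ge8$, and so throughout the range
$\beta_3>10$ used in the original proof. In that range the screening step alone
is enough.

\begin{proposition}\label{prop:free}
Let the sampling be Gaussian, let Assumptions \ref{ass:eig}--\ref{ass:reg} hold
with $\beta_3\ge8$, and let $T\delta_T\le d_{\min}/2$. Then, for every $p$,
\[
P\Big(\max_{k\le K}|\hat\tau_k-\tau_k|\le T\delta_T\Big)
\ge1-2K\exp\Big(-\frac{T\delta_T\,\eta_{\min}^2}{288\,\phi_{\max}^2}\Big)\;.
\]
Under the jump condition of Theorem~\ref{thm:sd}, the right side is at least
$1-2K(T\delta_T)^{-p/2}$.
\end{proposition}

Here the dimension enters only through Assumption~\ref{ass:reg}. Like
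\citet{GR17}, we do not address when the regularisers can be tuned to give
$\hat K=K$.

\appendix

\section{Proof of Proposition \ref{prop:kkt} (Optimality Conditions)}
\label{app:kkt}

The loss is convex and differentiable on an open convex set, and the penalties
are finite convex functions. At a minimiser, the subdifferential sum rule
therefore gives
\[
\hat\Theta_t^{-1}=X_tX_t^\top+\lambda_1R_t+\lambda_2(Z_t-Z_{t+1})\;,
\qquad t=1,\ldots,T\;.
\]
Here $R_t$ has zero diagonal and entries in $[-1,1]$, and $Z_1=Z_{T+1}=0$. For
$2\le t\le T$, the matrix $Z_t$ is a subgradient of $\|\cdot\|_F$ at
$\hat\Theta_t-\hat\Theta_{t-1}$, so $\|Z_t\|_F\le1$ and \eqref{eq:dual} holds.
Average over $t\in I$ and subtract $\Sigma^{(k)}$. The $Z_t$ telescope, giving
\eqref{eq:identity} with $R_I=|I|^{-1}\sum_{t\in I}R_t$.\hfill$\square$

\section{Proof of changepoint consistency}\label{app:main}

Write $n=T\delta_T$, $d=d_{\min}$, $\eta=\eta_{\min}$, $\phi=\phi_{\max}$ and
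$c=c_\sigma$. Put $m=\lceil d/5\rceil$, so that $m-1<d/5\le m\le d$.

The \emph{margins} of $\tau_k$ are $[\tau_k-m,\tau_k)$ and $[\tau_k,\tau_k+m)$.
The \emph{core} of block $k$ is $[\tau_{k-1}+m-1,\tau_k-m+1)$, and its length
exceeds $3d/5$. These are $3K+1$ non-random intervals, each inside one true
block. Define two events.
\begin{itemize}
\item[$E_1$:] $\|W_I\|_F\le\eta/16$ for every margin $I$, and
$\|W_I\|_F\le\eta/48$ for every core $I$.
\item[$E_2$:] For $k=1,\ldots,K$ and every integer $j$ with $n\le j\le d$,
\[
\ip{W_{[\tau_k-j,\tau_k)}}{V_k}\le\eta/8\quad\text{and}\quad
\ip{W_{[\tau_k,\tau_k+j)}}{-V_k}\le\eta/8\;.
\]
\end{itemize}

\subsection{Stationarity induced bounds}

\begin{lemma}\label{lem:det}
Under Assumption~\ref{ass:jump}, on $E_1\cap E_2$, every estimate satisfying
Assumption~\ref{ass:reg} has $\max_k|\hat\tau_k-\tau_k|<n$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass:reg} gives $\lambda_1\|R_I\|_F<\eta/8$,
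$\lambda_2<\eta d/32$ and $\lambda_2<\eta n/3$. If $I$ lies in true block $k$
and estimated block $l$, then \eqref{eq:identity} yields
\begin{equation}\label{eq:norm}
\|\hat\Sigma^{(l)}-\Sigma^{(k)}\|_F
<\|W_I\|_F+\frac{\eta}{8}+\frac{\eta d}{16|I|}\;.
\end{equation}

\emph{Step 1: margins.} On a margin, the right side of \eqref{eq:norm} is at
most $(\frac1{16}+\frac18+\frac5{16})\eta=\eta/2$. If both margins of $\tau_k$
lay in one estimated block, its covariance would be at distance less than
$\eta/2$ from both $\Sigma^{(k)}$ and $\Sigma^{(k+1)}$. This contradicts
$\|\Delta_k\|_F\ge\eta$. So there is an estimated changepoint within $m-1$ of
each $\tau_k$. These $K$ neighbourhoods are disjoint and $\hat K=K$, hence
\begin{equation}\label{eq:coarse}
|\hat\tau_k-\tau_k|\le m-1<d/5\qquad\text{for all }k\;.
\end{equation}

\emph{Step 2: cores.} By \eqref{eq:coarse}, the core of true block $k$ lies in
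estimated block $k$. Applying \eqref{eq:norm} to it gives
\begin{equation}\label{eq:cov}
\|\hat\Sigma^{(k)}-\Sigma^{(k)}\|_F
<\Big(\frac1{48}+\frac18+\frac5{48}\Big)\eta=\frac\eta4\;,
\qquad k=1,\ldots,K+1\;.
\end{equation}

\emph{Step 3: gaps.} For positive definite $A,B$ we have
$B^{-1}-A^{-1}=-A^{-1}(B-A)B^{-1}$, and so
\[
\ip{B-A}{B^{-1}-A^{-1}}=-\|A^{-1/2}(B-A)B^{-1/2}\|_F^2\le0\;.
\]
With \eqref{eq:dual}, this gives
$\ip{Z_{\hat\tau_k}}{\hat\Sigma^{(k+1)}-\hat\Sigma^{(k)}}\le0$. By
\eqref{eq:cov}, it follows that $\ip{Z_{\hat\tau_k}}{\Delta_k}\le\eta/2$. Thus
$\ip{Z_{\hat\tau_k}}{V_k}\le1/2$, and
\begin{equation}\label{eq:angle}
\ip{Z_{\hat\tau_k}-Z_{\tau_k}}{V_k}\le3/2\;.
\end{equation}

Suppose that $j=|\hat\tau_k-\tau_k|\ge n$. By \eqref{eq:coarse}, $j<d/5$.
If $\hat\tau_k<\tau_k$, then $I=[\hat\tau_k,\tau_k)$ lies in true block $k$ and
estimated block $k+1$, and we take the inner product of \eqref{eq:identity}
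with $V_k$. If $\hat\tau_k>\tau_k$, then $I=[\tau_k,\hat\tau_k)$ lies in true
block $k+1$ and estimated block $k$, and we use $-V_k$. In both cases, by
\eqref{eq:cov}, the left side exceeds $\|\Delta_k\|_F-\eta/4\ge3\eta/4$.
Bounding the right side by $E_2$ and \eqref{eq:angle}, we obtain
\[
\frac{3\eta}4
<\frac\eta8+\frac\eta8+\frac{\lambda_2}{j}\ip{Z_{\hat\tau_k}-Z_{\tau_k}}{V_k}
\le\frac\eta4+\frac{3\lambda_2}{2n}<\frac{3\eta}4\;,
\]
a contradiction.
\end{proof}

\subsection{Bounding the sampling error}

The next two lemmas are standard exponential moment calculations, included for
completeness. The Gaussian one follows \citet{LM00}.

\begin{lemma}[Maximal Chernoff bound]\label{lem:max}
Let $\epsilon,v,r>0$ and $u=\epsilon/v$. If $\xi_1,\ldots,\xi_N$ are
independent and $\E e^{u\xi_i}\le e^{vu^2/2}$ for all $i$, then
\[
P\big(\xi_1+\cdots+\xi_j>j\epsilon\ \text{ for some }r\le j\le N\big)
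\le e^{-r\epsilon^2/(2v)}\;.
\]
\end{lemma}

\begin{proof}
The process $M_j=\exp\{u(\xi_1+\cdots+\xi_j)-ju\epsilon/2\}$ is a non-negative
supermartingale with $M_0=1$. For any such process, the inequality of
\citet{V39} states that $P(\max_jM_j\ge x)\le1/x$ for $x>0$. On the event in
question, $\max_jM_j\ge e^{ru\epsilon/2}$.
\end{proof}

\begin{lemma}[Exponential moments]\label{lem:mgf}
We have $\E e^{u\ip{\Psi_t}{A}}\le e^{vu^2/2}$ in both of the following cases:
\begin{itemize}
\item[(a)] sub-Gaussian sampling, $\|A\|_1\le p$, $v=c^2p^2$ and
$0\le u\le1/(cp)$;
\item[(b)] Gaussian sampling, $A=\pm V_k$, $v=9\phi^2/4$ and
$0\le u\le\eta/(18\phi^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $X=X_t$, with coordinates $x_i$ and covariance $\Sigma$.

(a) Let $g$ be standard normal and independent of $X$. As
$c\ge4\sigma^2\Sigma_{ii}$,
\[
\E e^{x_i^2/c}=\E e^{\sqrt{2/c}\,gx_i}\le\E e^{g^2/4}=\sqrt2\;.
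\]
Put $Y=X^\top AX/(cp)$. Since $|x_ix_j|\le(x_i^2+x_j^2)/2$, the variable $|Y|$
is at most a fixed convex combination of the $x_i^2/c$. Hence
$\E e^{|Y|}\le\sqrt2$. For $s=cpu\in[0,1]$, the exponential series gives
$e^{sY}\le1+sY+s^2(e^{|Y|}-1)$. Thus $\E e^{sY}\le\exp(s\E Y+s^2/2)$, which is
the claim.

(b) The variable $\ip{\Psi_t}{A}$ is distributed as $\sum_ia_i(g_i^2-1)$, where
the $g_i$ are independent standard normals and the $a_i$ are the eigenvalues of
$\Sigma^{1/2}A\Sigma^{1/2}$. As $\|A\|_F=1$, we have $\sum_ia_i^2\le\phi^2$.
The eigenvalues of $\Delta_k$ lie in $[-\phi,\phi]$, so $|a_i|\le\phi^2/\eta$.
Hence $y_i=2ua_i$ satisfies $|y_i|\le1/9$, and
\[
\log\E e^{u\ip{\Psi_t}{A}}=\frac12\sum_i\{-y_i-\log(1-y_i)\}
\le\sum_i\frac{y_i^2}{4(1-|y_i|)}\le\frac98\phi^2u^2\;.\qedhere
\]
\end{proof}

We now bound the two events. Every entry of $\Delta_k$ is at most $2c$ in
absolute value, so $\eta\le2cp$. Case (a) therefore supplies the hypothesis of
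Lemma~\ref{lem:max} for every $\epsilon\le\eta/8$.

For $E_1$, use $\|W_I\|_F\le\max_A\ip{W_I}{A}$, where $A$ ranges over the
$p(p+1)$ matrices $\pm p\,e_ie_j^\top$ with $i\le j$, and the $e_i$ are the
coordinate vectors. Apply Lemma~\ref{lem:max} with $r=N=|I|$. The quantity
$|I|\epsilon^2/2$ is at least $d\eta^2/2560$ on a margin
($\epsilon=\eta/16$) and at least $d\eta^2/7680$ on a core
($\epsilon=\eta/48$). For $p\ge2$ we have $(3K+1)p(p+1)\le6Kp^2$, so
\begin{equation}\label{eq:E1}
P(E_1^c)\le6Kp^2\exp\Big(-\frac{d\eta^2}{7680\,c^2p^2}\Big)\;.
\end{equation}

For $E_2$, apply Lemma~\ref{lem:max} to the $d$ observations on each side of
each $\tau_k$, listed outwards from $\tau_k$, with $r=n$ and $\epsilon=\eta/8$.
Case (a) applies because $\|V_k\|_1\le p$. Under Gaussian sampling, case (b)
applies with $u=\epsilon/v=\eta/(18\phi^2)$. Therefore
\begin{equation}\label{eq:E2}
P(E_2^c)\le
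\begin{cases}
2K\exp\{-n\eta^2/(128\,c^2p^2)\}&\text{(sub-Gaussian sampling)},\\
2K\exp\{-n\eta^2/(288\,\phi^2)\}&\text{(Gaussian sampling)}.
\end{cases}
\end{equation}

\subsection{Summary}

By Lemma~\ref{lem:det}, both theorems follow from bounds on
$P(E_1^c)+P(E_2^c)$.

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
Since $400/e>144$, the jump condition gives $n\eta^2>144\phi^2p\log n$. Thus
$P(E_2^c)\le2Kn^{-p/2}$ by \eqref{eq:E2}. For all large $T$ we have
$\delta_T\le\gamma_{\min}/(40p)^2$, and hence $d\ge1600p^2n$. Also $c\le5\phi$,
so the fraction in \eqref{eq:E1} is at least $(6p/5)\log n$. As $3\le p\le n$,
\[
P(E_1^c)\le6Kn^{2-6p/5}\le6Kn^{-p/2}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hd}]
The claim is trivial for $p=1$, so let $p\ge2$. The jump condition gives
$d\eta^2\ge n\eta^2>12800\,c^2p^2\beta\log p$. By \eqref{eq:E1} and
\eqref{eq:E2},
\[
P(E_1^c)+P(E_2^c)\le6Kp^{2-\beta}+2Kp^{-\beta}\le8Kp^{2-\beta}\;.\qedhere
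\]
\end{proof}

\section{Proof of Proposition \ref{prop:free} (Dimension-Free Bound)}

Keep the notation of Appendix~\ref{app:main}, work on $E_2$, and let
$j=\lceil n\rceil\le d$. Suppose that $[\tau_k-j,\tau_k)$ and
$[\tau_k,\tau_k+j)$ lie in one estimated block. Subtract the second instance of
\eqref{eq:identity} from the first and take the inner product with $V_k$. As
$\lambda_2\le\eta n/8$, this gives
\[
\|\Delta_k\|_F<2\Big(\frac\eta8+\frac\eta8+\frac{2\lambda_2}{n}\Big)\le\eta\;,
\]
a contradiction. So each $\tau_k$ has an estimated changepoint within
$j-1<n\le d/2$. These neighbourhoods are disjoint and $\hat K=K$, so that
changepoint is $\hat\tau_k$. The probability bound is \eqref{eq:E2}, and the
last assertion follows from $n\eta^2>144\phi^2p\log n$.\hfill$\square$

\end{document}
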